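# Strategyproof Combinatorial Sleeping Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial sleeping bandit with fairness constraints (CSMAB-F) of Li, Liu, and Ji, every arm must be played in a minimum fraction of the rounds, and the player's debt to an arm keeps growing while the arm sleeps. In the motivating applications, arms are clients or workers who announce their own availability. We ask whether an arm can get more plays by *feigning sleep*, and whether a fair learning algorithm can rule this out. Under the original LFG algorithm, an arm can multiply its long-run selection fraction by any factor below two by hiding almost all the time. We then develop an algorithm, *Learning with Truthfulness and Fairness (LTF)*, that is *exactly* strategyproof. On every availability sequence and at every horizon, hiding never raises an arm's expected number of plays, even if the arm knows the whole sequence in advance. LTF needs no knowledge of the availability distribution, the mean rewards, or the horizon $T$. It supports every feasible fairness requirement and has time-average regret $O(T^{-1/(N+2)})$ for $N$ arms. The main idea is to let each arm's debt act on its own time scale, with more valuable arms on slower scales.

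## I. Introduction

Multi-armed bandits describe a player who repeatedly chooses among actions of unknown value. The CSMAB-F model [1] adds three features of resource allocation: several arms can be played at once, only a random subset of the arms is awake, and each arm is promised a minimum selection fraction. The LFG algorithm of [1] keeps these promises by recording a debt for each arm and favoring arms with large debts.

The model treats availability as something the player observes. In practice it is often something the arm *reports*. A wireless client can ignore a probe, and a crowd worker can log off. Since debt buys priority, an arm may profit from doing so.

This problem is not easy to remove. A rarely available arm can reach its quota only with high priority. So a policy that supports all feasible quotas, without knowing the availability distribution, has to respond to absence with priority. Can such a policy nevertheless guarantee that absence never pays? We show that it can. Our contributions are as follows.

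First, we show that LFG is manipulable. On a three-arm instance with deterministic rewards, a fixed periodic hiding schedule nearly doubles one arm's selection fraction. This holds for all large values of LFG's parameter $\eta$, which is the regime where its regret bound is small.

Second, we develop LTF and prove that it is exactly strategyproof. The guarantee has no additive error, makes no distributional assumption on availability, and covers deviations over any number of rounds.

Finally, we prove that LTF is feasibility-optimal and has polynomially vanishing regret, uniformly over availability and reward distributions. We know of no earlier policy that is both exactly strategyproof and feasibility-optimal under an unknown availability distribution, even with known rewards. Our rate is slower than the $\tilde O(T^{-1/2})$ attainable without incentives, and we do not know whether this loss is necessary.

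Section II reviews earlier work and Section III sets up the problem. Section IV describes LTF and Section V states the results. Sections VI and VII discuss applications and open questions. The proofs are in the Appendix.

## II. Related Work

Work following [1] includes Thompson sampling for CSMAB-F [2], quotas that hold in every round when no arm sleeps [3], and square-root regret with eventually zero violation for general constraints [4]. In these papers the arms are passive. Bandit mechanisms with incentives usually concern bids [5] or reported rewards [6], not availability.

The closest work is in online fair division. Aleksandrov et al. [7] allocate arriving items among agents who declare that they like them. Their memoryless rule is strategyproof. Their rule that favors the least-served agent is strategyproof for two agents with 0/1 utilities, but with three agents it can be manipulated by withholding a bid. Theorem 1 below is a long-run version of this phenomenon for LFG under i.i.d. availability.

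Dynamic max-min fairness and its credit-based variants are also manipulable [8], [9]. The strategyproof lending mechanisms of [8] relax efficiency. Zahedi and Freeman [10] prove that anonymity, strategyproofness, efficiency in every round, and their notion of credit fairness are incompatible. They obtain an *online* form of strategyproofness, in which agents disregard future rounds. We keep full strategyproofness against hiding and give up a vanishing fraction of the capacity.

For unknown distributions, Yin et al. [11] allocate items under quotas with approximate Bayesian incentive compatibility. Kavitha et al. [12] study equilibria of wireless scheduling with misreported channels. Our incentive guarantee is exact and holds separately for each availability sequence.

Several of our ingredients are borrowed:

- The offline rule is the polymatroid greedy algorithm [13]. Offline truthfulness of such rules for dichotomous preferences is known [14], [15].
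- Steering toward a target computed in hindsight is the idea of response-based approachability [16].
- Serving large queues first under random connectivity goes back to [17].
- Outweighing a small gain from lying with a small strict reward for honesty is the device of [18].

The new step is the ordered hierarchy of time scales. It makes the gain from each *single* hidden round small, on every sequence and at every later time.

## III. System Model and Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of arms. In round $t=0,1,\dots$, a set $A(t)$ of arms is awake, and the player plays at most $m$ of them. Playing arm $i$ reveals $X_i(t)\in[0,1]$ and earns $w_iX_i(t)$, where $w_i\in(0,w_{\max}]$ is known. The reward vectors are i.i.d. over time and independent of availability, with unknown means $\mu_i$. Let $h_i(T)$ count the plays of arm $i$ in rounds $0,\dots,T-1$. Given $\mathbf r\in(0,1)^N$, the fairness requirement is

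$$\liminf_{T\to\infty}\mathbb E[h_i(T)]/T\ge r_i\qquad\text{for all } i. \tag{1}$$

Write $r_{\min}=\min_i r_i$ and $x(S)=\sum_{i\in S}x_i$. For a nondecreasing submodular $F$ with $F(\emptyset)=0$, let

$$P(F)=\{x\ge0: x(S)\le F(S)\text{ for all }S\subseteq\mathcal N\}.$$

We use two facts due to Edmonds [13]. The vertices of $P(F)$ are the greedy vectors of ordered subsets of $\mathcal N$. Also, for $c\in[0,\infty]^N$, every maximal element of $\{x\in P(F):x\le c\}$ has coordinate sum

$$\Phi(c)=\min_{S}\,[F(S)+c(\mathcal N\setminus S)]. \tag{2}$$

For fairness and regret, we assume as in [1] that the sets $A(t)$ are i.i.d. with an unknown distribution. Put $f(S)=\mathbb E\min\{m,|A(t)\cap S|\}$. No policy plays the arms of $S$ at a total rate above $f(S)$, and fixed priority rules attain the vertices of $P(f)$. Hence $\mathbf r$ is feasible exactly when $\mathbf r\in P(f)$. The benchmark and time-average regret of [1] are

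$$R^*=\max_{x\in P(f),\,x\ge \mathbf r}\sum_i w_i\mu_ix_i,\qquad R_\pi(T)=R^*-\frac1T\sum_i w_i\mu_i\,\mathbb E[h_i(T)].$$

A policy is *feasibility-optimal* if it satisfies (1) whenever $\mathbf r$ is strictly inside $P(f)$.

We now let an awake arm *hide*, in which case the player sees it as asleep. A sleeping arm cannot pretend to be awake. A hiding strategy may be randomized. It may depend on the entire sequence $A(0),A(1),\dots$, on the reward distributions, and on all earlier plays and observed rewards.

**Definition.** A policy is *strategyproof* if, for every fixed sequence $A(0),A(1),\dots$, every reward distribution, every arm $k$, and every $T$, no hiding strategy of arm $k$ yields a larger $\mathbb E[h_k(T)]$ than never hiding.

Since the sequence is arbitrary, the other arms may themselves follow any hiding plans fixed in advance.

A policy that looks only at the current set (an *$A$-only policy* in [1]) is strategyproof. However, it cannot be feasibility-optimal without knowing the distribution. Take $N=2$, $m=1$, and $\mathbf r=(0.4,0.4)$, with one arm always awake and the other awake half of the time. The latter must win 80% of the contested rounds, and the policy does not know which arm that is.

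Our starting point is an offline rule. Number the arms from most to least valuable. For a block of $\ell$ rounds with awake sets $B_1,\dots,B_\ell$, let $F(S)=\sum_s\min\{m,|B_s\cap S|\}$. The *entitlement* $z(F)$ is computed from $z=0$ in two passes, keeping $z\in P(F)$ throughout:

1. For $j=N,\dots,1$, raise $z_j$ as far as possible, but not above $r_j\ell$.
2. For $j=1,\dots,N$, raise $z_j$ as far as possible.

Each step is a maximum-flow computation. The rule also makes sense for any nondecreasing submodular $F$ with $F(\emptyset)=0$.

**Lemma 1.**

*(a) Adding arm $k$ to one set $B_s$ changes $z$ by a vector $\Delta z$ with $\Delta z_k\ge0$, with $\Delta z_j\le0$ for $j>k$, and with $\Delta z_j\le2$ for all $j$.*

*(b) $\|z(F)-z(\tilde F)\|_\infty\le4\max_S|F(S)-\tilde F(S)|$.*

*(c) If $\mathbf r\in P(f)$ and $v_1\ge\dots\ge v_N\ge0$, then $z(\ell f)/\ell$ maximizes $\sum_iv_ix_i$ over $\{x\in P(f):x\ge\mathbf r\}$.*

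The proof is in Appendix D.

## IV. The LTF Algorithm

By Lemma 1, paying every arm exactly its entitlement would remove the incentive to hide. But an entitlement is known only after its block has ended, so it becomes a debt to be paid later. The difficulty is that an arm might manipulate the *unpaid* part.

LTF runs in epochs $e=1,2,\dots$ and carries nothing from one epoch to the next. Epoch $e$ uses

$$\delta=2^{-e},\quad \ell=\delta^{-2},\quad \Lambda=2^{N+3},\quad \gamma=\frac{\delta r_{\min}}{2\Lambda},\quad \rho=\frac\gamma2,\quad \kappa=1+2N\delta,\quad n_i=\Big\lceil \frac{r_i\ell}{2}\Big\rceil .$$

It consists of $N$ learning blocks followed by $\delta^{-N}$ service blocks, each of $\ell$ rounds. An arm $i$ that appears in fewer than $n_i$ rounds of some block is *suspended* from the end of that block until the epoch ends. Let $B(t)$ be the set of arms that appear in round $t$ and are not suspended.

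In place of "play the $m$ largest indices" we use a continuous rule. For $\lambda\ge0$, let $\Pi_B(\lambda)$ be the Euclidean projection of $\lambda$ onto $\{q\in[0,1]^N: q(\mathcal N)\le m,\ q_i=0\text{ for }i\notin B\}$. Explicitly,

$$q_i=\min\{1,(\lambda_i-\nu)^+\}\qquad(i\in B), \tag{3}$$

where $\nu$ is the least nonnegative number for which $q(B)\le m$.

**Algorithm 1: One epoch of LTF**

1. *Learn.* In learning block $i$, play only arm $i$, whenever $i\in B(t)$. Let $\hat\mu_i$ be the mean of its first $n_i$ rewards, or $0$ if there are fewer.

2. *Rank.* Renumber the arms by decreasing $w_i\hat\mu_i$, breaking ties in a fixed way. Give arm $i$ the time scale $\tau_i=2m\ell\rho^{\,i-N}$ and the debt $D_i=0$.

3. *Serve.* In each round $t$ of the service blocks:
   - Set $\lambda_i(t)=D_i(t)/\tau_i$ and $q(t)=\Pi_{B(t)}(\lambda(t))$. We call $\gamma\lambda_i(t)$ the *leak* of arm $i$.
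   - Let $I_i$ be the total leak of arm $i$ in the preceding service block, or $0$ if there is none. Set $y_i(t)=I_i/n_i$ if $t$ is one of the first $n_i$ rounds of this block with $i\in B(t)$. Otherwise set $y_i(t)=0$.
   - Play each $i\in B(t)$ with probability
   $$p_i(t)=\big(q_i(t)+y_i(t)+\delta\big)/\kappa. \tag{4}$$
   - If $t$ ends a block, let $a(t)$ be the entitlement computed from that block's sets $B(\cdot)$. Otherwise let $a(t)=0$. Update
   $$D_i(t+1)=D_i(t)-q_i(t)-\gamma\lambda_i(t)+a_i(t). \tag{5}$$

Most of a debt is thus paid through $q$, where the arms compete. A small part leaks out and is paid in the next block through the installments $y$, where they do not compete. Each appearance also earns a bonus $\delta$. The next two lemmas are proved in Appendices E and F.

**Lemma 2.** *Let $q=\Pi_B(\lambda)$.*

*(a) If $\lambda_i\ge1$ and $\lambda_i\ge\lambda_j+1$ for all $i\in S$ and $j\notin S$, then $q(S)=\min\{m,|B\cap S|\}$.*

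*(b) Adding an arm to $B$ does not increase any other coordinate of $q$ and does not decrease $q(\mathcal N)$.*

*(c) For any $\lambda'\ge0$, we have $\Pi_B(\lambda')-\Pi_B(\lambda)=H(\lambda'-\lambda)$ for some symmetric $H$ with nonpositive off-diagonal entries, nonnegative row sums, and diagonal entries in $[0,1]$.*

**Lemma 3.** *For every sequence of reports, $0\le\lambda_i(t)\le\Lambda$ for all $i$ and $t$.*

Lemma 3 gives $y_i(t)\le\gamma\Lambda\ell/n_i\le\delta$. Therefore $p_i(t)\le1$ and $\sum_ip_i(t)\le m$, and systematic sampling [19] selects at most $m$ arms with the marginals (4).

*Remark.* An extra appearance of arm $k$ lowers its own debt and raises the debts of the arms it displaces. On a common time scale, $k$ can then lose twice: once because its debt is lower, and again because theirs are higher. The scales $\tau_1\gg\dots\gg\tau_N$ prevent this. A slower arm's extra debt can raise the debt of $k$ by at most a $\rho$-fraction of itself. A faster arm's extra debt leaks away at least as quickly as $k$ loses its own gain. By Lemma 1(a), the only other arms whose entitlements can rise are more valuable than $k$. This is why the more valuable arms get the slower scales.

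## V. Main Results

We first show that LFG can be manipulated, and then state the guarantees of LTF.

### A. Manipulability of LFG

LFG [1] maintains $Q_i(t+1)=[Q_i(t)+r_i-d_i(t)]^+$ with $Q_i(0)=0$, where $d_i(t)$ indicates a play. It plays the awake arms with the largest indices $Q_i(t)+\eta w_i\bar\mu_i(t)$. Here $\bar\mu_i(t)$ is an upper confidence bound truncated at $1$.

**Theorem 1.** *For every $c<2$ there is an instance with $N=3$, $m=1$, and $\mathbf r$ strictly inside $P(f)$ with the following property. For all sufficiently large $\eta$, arm 2 has a deterministic periodic hiding schedule against LFG such that*

$$\liminf_{T\to\infty}\frac{\mathbb E_{\rm hide}[h_2(T)]}{T}\ \ge\ c\,\limsup_{T\to\infty}\frac{\mathbb E_{\rm truthful}[h_2(T)]}{T}.$$

The proof is in Appendix A.

*Remark.* The arm needs to observe nothing. It lets its debt grow and redeems it against a more valuable arm. It then collects its usual share from a less valuable arm that was served ahead of schedule in the meantime.

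### B. Strategyproofness

**Theorem 2.** *LTF is strategyproof for all $N$, $m$, weights, and $\mathbf r\in(0,1)^N$.*

The proof is in Appendix B.

*Remark.* The incentive is strict in the following sense. As long as the arm is not suspended, each additional appearance in a service block raises its expected number of plays by at least $\delta/(2\kappa)$.

### C. Feasibility Optimality and Upper Bound on Regret

**Theorem 3.** *There is a constant $C$, depending only on $N$, $m$, $r_{\min}$, and $w_{\max}$, with the following property. If availability is i.i.d., $\mathbf r\in P(f)$, and no arm hides, then for all $T\ge1$ and all $i$,*

$$\frac{\mathbb E[h_i(T)]}{T}\ge r_i-CT^{-1/(N+2)}\qquad\text{and}\qquad R_{\rm LTF}(T)\le CT^{-1/(N+2)} .$$

*In particular, LTF is feasibility-optimal, and it also satisfies (1) on the boundary of $P(f)$.*

The proof is in Appendix C.

*Remark.* No reward gap or feasibility margin is needed, and the arms' availabilities may be correlated. The exponent comes from stacking $N$ time scales. The constant $C$ grows rapidly with $N$, and we have not tried to optimize it.

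## VI. Applications

Two of the applications in [1] rely on self-reported availability. In wireless scheduling, a client with no usable channel cannot answer a probe, while a client with one may stay silent. In crowdsourcing, an absent worker cannot take a task, while a present worker may log off. Both have the one-sided form of misreporting studied here. Under LTF, a participant who wants to be selected often has no reason to forecast demand or to time absences. The operator still meets all feasible quotas in the long run.

## VII. Conclusion

Debt-based fairness can reward feigned sleep, but fairness does not have to. One policy is exactly strategyproof, feasibility-optimal, and asymptotically reward-optimal in CSMAB-F.

Several questions remain. Can the exponent in Theorem 3 be made independent of $N$, or does exact strategyproofness exclude square-root regret? Can a deterministic policy have all three properties? What can be guaranteed against coalitions of arms?

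## References

[1] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," arXiv:1901.04891, 2019.

[2] Z. Huang, Y. Xu, B. Hu, Q. Wang, and J. Pan, "Thompson sampling for combinatorial semi-bandits with sleeping arms and long-term fairness constraints," arXiv:2005.06725, 2020.

[3] V. Patil, G. Ghalme, V. Nair, and Y. Narahari, "Achieving fairness in the stochastic multi-armed bandit problem," *JMLR*, 2021.

[4] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," *NeurIPS*, 2021.

[5] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," arXiv:1004.3630, 2010.

[6] A. Ben Yahmed, C. Calauzènes, and V. Perchet, "Strategic multi-armed bandit problems under debt-free reporting," arXiv:2501.16018, 2025.

[7] M. Aleksandrov, H. Aziz, S. Gaspers, and T. Walsh, "Online fair division: Analysing a food bank problem," arXiv:1502.07571, 2015.

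[8] R. Freeman, S. M. Zahedi, V. Conitzer, and B. C. Lee, "Dynamic proportional sharing: A game-theoretic approach," *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[9] M. Vuppalapati et al., "Karma: Resource allocation for dynamic demands," *OSDI*, 2023.

[10] S. M. Zahedi and R. Freeman, "Credit fairness: Online fairness in shared resource pools," arXiv:2601.17944, 2026.

[11] S. Yin, S. Agrawal, and A. Zeevi, "Online allocation and learning in the presence of strategic agents," arXiv:2209.12112, 2022.

[12] V. Kavitha, E. Altman, R. El-Azouzi, and R. Sundaresan, "Opportunistic scheduling in cellular systems in the presence of noncooperative mobiles," *IEEE Trans. Inf. Theory*, 2012.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[14] A. Bogomolnaia and H. Moulin, "Random matching under dichotomous preferences," *Econometrica*, 2004.

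[15] M. Babaioff, T. Ezra, and U. Feige, "Fair and truthful mechanisms for dichotomous valuations," arXiv:2002.10704, 2020.

[16] A. Bernstein and N. Shimkin, "Response-based approachability with applications to generalized no-regret problems," *JMLR*, 2015.

[17] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[18] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," *ITCS*, 2012.

[19] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

## Appendix

### A. Proof of Theorem 1

Let $K\ge4$ be an integer and $\epsilon=1/K$. Arm 1 is awake with probability $1-\epsilon$, and arms 2 and 3 are always awake. All rewards equal $1$, so $\bar\mu_i(t)\equiv1$. Take

$$\mathbf w=(2+\epsilon^2,\,2,\,1),\qquad \mathbf r=(\epsilon^2,\,\epsilon^2,\,\epsilon-\epsilon^2).$$

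Then $\mathbf r$ is strictly inside $P(f)$.

*Truthful reporting.* Let $x$ be a limit point of the expected selection fractions. Theorems 1 and 2 of [1] state that LFG satisfies (1) and has limiting regret at most $N/(2\eta)$. Since $x(\mathcal N)=1$, the reward of $x$ is $2+\epsilon^2x_1-x_3$. Comparing with the feasible point $(1-\epsilon,\epsilon^2,r_3)$ gives

$$\epsilon^2(1-\epsilon-x_1)+(x_3-r_3)\le\frac3{2\eta}.$$

As $x_3\ge r_3$, it follows that

$$x_2=1-x_1-x_3\le\epsilon^2+\frac{3}{2\eta\epsilon^2}. \tag{6}$$

*Hiding.* Let $b=\lceil\eta\rceil$. Arm 2 alternately hides for $Kb$ rounds and appears for $b$ rounds. Let $\sigma_t$ indicate that it hides, and let $\xi_t$ indicate that arm 1 is awake. Put $U=Q_1+(Q_3-\eta(w_1-w_3))^+$. Then

$$Q_3(t+1)\le[Q_3(t)+r_3-\sigma_t(1-\xi_t)]^+,\qquad U(t+1)\le\max\{3,\,U(t)+\epsilon-\sigma_t\xi_t\}.$$

For the second inequality, note that $r_1+r_3=\epsilon$. Also, if $\sigma_t\xi_t=1$ and $U(t)\ge2$, then LFG serves the larger of the two terms of $U$, which is at least $1$.

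Let $t_0$ start an appearing phase. By these recursions, each of $Q_3(t_0)$ and $Q_1(t_0)-3$ is at most the maximum over $n\ge0$ of the sum of the last $n$ increments of its recursion. In each recursion the increments are independent and lie in intervals of length one. Their means are a negative constant during hiding and a positive constant otherwise, and they total at most $-\epsilon^2b$ over a period.

Counting backward from $t_0$, the hiding phase comes first. So the sum of the last $n$ increments has mean at most $-\theta n$, where $\theta=\epsilon^2/(K+1)$. By Hoeffding's inequality, either maximum exceeds $y>0$ with probability at most $\sum_{n\ge1}e^{-4\theta y-2\theta^2n}$. Hence

$$Q_1(t_0)\le\epsilon^2b\quad\text{and}\quad Q_3(t_0)\le\epsilon^2b$$

with probability $1-o(1)$ as $\eta\to\infty$, uniformly in $t_0$.

On this event, $Q_3\le\epsilon b<\eta$ throughout the phase, so arm 3 never beats arm 2. The index of arm 1 stays at most $2\eta+3\epsilon^2b$, while $Q_2(t_0)\ge r_2Kb=\epsilon b$. So arm 2 wins the first $\lceil(\epsilon-3\epsilon^2)b\rceil$ rounds. For large $\eta$ at least $(1-\epsilon)b$ rounds remain, and it wins each of them in which arm 1 sleeps. Its conditional expected number of plays in the phase is thus at least $(2\epsilon-4\epsilon^2)b$.

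A period has $(K+1)b$ rounds, so the long-run fraction of arm 2 is at least

$$(1-o(1))\,2\epsilon^2\,\frac{1-2\epsilon}{1+\epsilon}.$$

Choose $K$ with $2(1-2\epsilon)/(1+\epsilon)>c$ and compare with (6). ∎

### B. Proof of Theorem 2

*Step 1: Reduction to one appearance.* For each epoch and arm $i$, draw in advance a list of $n_i$ independent rewards. Use its entries for the first $n_i$ plays of arm $i$ in its learning block. A hiding strategy sees only past rewards, so this does not change the law of the process.

Let $p_k(t)$ be the probability that $k$ is played in round $t$, given the lists, the history, and the current reports. It is a function of the lists and the reports up to round $t$ alone, and $\mathbb E[h_k(T)]=\mathbb E\sum_{t<T}p_k(t)$. It therefore suffices to fix the lists and show that adding $k$ to the report of one round $s$ never decreases $\sum_{t<T}p_k(t)$. Restoring the hidden rounds one at a time then proves the theorem.

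Use primes for the run with the added appearance. Only the epoch containing $s$ is affected. Arm $k$ is suspended no earlier in the primed run, and a suspended arm receives nothing. By truncating $T$, we may thus assume that round $T-1$ lies in this epoch and that $k$ is unsuspended in both runs in all rounds before $T$. We may also assume $s<T$. Suspensions of other arms do not depend on $k$, so before $T$ the sets $B(t)$ and $B'(t)$ differ only at $t=s$.

Suppose $s$ is in a learning block. If service begins before $T$, then both runs use the full list of arm $k$ and produce the same ranking. The only possible change is an extra play of $k$ in round $s$. From now on, let $s$ be a service round.

*Step 2: Propagation of the difference.* Let $u(t)=D'(t)-D(t)$. By (5) and Lemma 2(c), for $s<t<T$,

$$u(t+1)=K_tu(t)+a'(t)-a(t),\qquad K_t=\mathrm{Id}-(H_t+\gamma\,\mathrm{Id})\operatorname{diag}(1/\tau_1,\dots,1/\tau_N).$$

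Each $K=K_t$ is entrywise nonnegative and satisfies $K\tau\le\tau$ and $K_{kk}\ge1-2/\tau_k$. Its $j$th column sums to at most $1-\gamma/\tau_j$. For $j>k$ we have $\gamma/\tau_j\ge\gamma/(\rho\tau_k)=2/\tau_k$, so

$$\sum_iK_{ij}\le K_{kk}\qquad(j>k). \tag{7}$$

We claim that every product $M$ of such matrices, including the empty product, satisfies

$$0\le M_{kj}\le1\ \ (\text{all }j),\qquad M_{kj}\le\rho^{\,k-j}\ \ (j<k),\qquad M_{kj}\le M_{kk}+\rho\ \ (\text{all }j). \tag{8}$$

The first bound follows from nonnegativity and the column sums. The second follows from $M\tau\le\tau$, and it implies the third for $j<k$. For $j>k$, use induction on the number of factors. If the third bound holds for $M$, then (7) gives

$$(MK)_{kj}=\sum_iM_{ki}K_{ij}\le(M_{kk}+\rho)K_{kk}\le(MK)_{kk}+\rho .$$

This proves (8).

*Step 3: The debt of arm $k$.* The difference $u$ has two sources. The first is the vector $q(s)-q'(s)$, which enters at time $s+1$. By Lemma 2(b), its $k$th entry is $-g$ and its other entries are $g_j\ge0$, with $\sum_{j\ne k} g_j\le g\le1$. By (8), its contribution to $u_k$ at any later time is

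$$-gM_{kk}+\sum_{j\ne k}g_jM_{kj}\le\rho .$$

The second is the change $\Delta z$ in the entitlement, which enters when the block containing $s$ ends. By Lemma 1(a) and (8), its contribution is at most

$$\Delta z_k+2\sum_{j<k}\rho^{k-j}\le\Delta z_k+4\rho .$$

Let $Z_k(t)=\sum_{t'<t}a_k(t')$, where sums over time now run over the service rounds of this epoch. We have shown that for all $t\le T$,

$$u_k(t)\le Z_k'(t)-Z_k(t)+5\rho\le3. \tag{9}$$

*Step 4: Counting plays.* Let $\omega_t\in[0,1]$ be the fraction of the leak of arm $k$ in round $t$ that is still unpaid at time $T$. Explicitly, $\omega_t=(1-J_t/n_k)^+$, where $J_t$ counts the appearances of $k$ before $T$ in the block following that of $t$. Summing (4) and (5) gives

$$\kappa\sum_{t<T}p_k(t)=\delta\,|\{t<T:k\in B(t)\}|+Z_k(T)-D_k(T)-\gamma\sum_{t<T}\omega_t\lambda_k(t). \tag{10}$$

Since $k$ is unsuspended, $\omega_t=0$ outside the last two blocks, which contain at most $2\ell\le\tau_k$ rounds. Moreover, $\omega'_t\le\omega_t$ and $\lambda'_k(t)\ge0$. Subtracting (10) from its primed version and using (9), we obtain

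$$
\begin{aligned}
\kappa\sum_{t<T}\big(p'_k(t)-p_k(t)\big)&\ge\delta+Z'_k(T)-Z_k(T)-u_k(T)-\frac{\gamma}{\tau_k}\sum_{t<T}\omega_tu_k(t)\\
&\ge\delta-5\rho-3\gamma\ \ge\ \delta/2 .
\end{aligned}
$$

The last inequality uses $\rho=\gamma/2$ and $\gamma\le\delta/32$. ∎

### C. Proof of Theorem 3

Implied constants depend only on $N$, $m$, $r_{\min}$, and $w_{\max}$. Fix an epoch. Its length $L$ satisfies $\delta^{-(N+2)}\le L=O(\delta^{-(N+2)})$, and both $\ell$ and $\tau_1$ are $O(\delta^{-(N+1)})$.

Let $\mathcal G$ be the event that every arm $i$ is awake at least $n_i$ times in every block of the epoch. Arm $i$ is awake with probability $f(\{i\})\ge r_i$, so the Chernoff bound gives

$$\mathbb P(\mathcal G^c)\le N(N+\delta^{-N})\,e^{-r_{\min}\ell/8}=O(\delta).$$

Let $\tilde\mu_i$ be the mean of the list of arm $i$ from Appendix B, and rank the arms by $w_i\tilde\mu_i$. Under this ranking, let $z^b$ be the entitlement computed from the true sets $A(t)$ of service block $b$, and let $\tilde x=z(\ell f)/\ell$. We index these vectors by the arms' original names. On $\mathcal G$, no arm is suspended, and LTF uses exactly this ranking and these entitlements.

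In a block, $F(S)$ has mean $\ell f(S)$ and variance at most $m^2\ell$. Hence $\mathbb E\max_S|F(S)-\ell f(S)|\le2^Nm\sqrt\ell$. Since $\sqrt\ell=\delta\ell$, Lemma 1(b) gives

$$\mathbb E[z^b_i]\ge\ell\,\mathbb E[\tilde x_i]-O(\delta\ell).$$

Consider the first $n\le L$ rounds of the epoch. They contain at least $n/\ell-N-1$ complete service blocks. Let $Z_i\le L$ be the sum of $z^b_i$ over these blocks. On $\mathcal G$, identity (10) and Lemma 3 give

$$\sum_tp_i(t)\ge\frac{Z_i-\Lambda\tau_1-\ell}{\kappa}\ge Z_i-O(\delta^{-(N+1)}),$$

where we used $2\gamma\Lambda\le1$ and $1-1/\kappa\le2N\delta$. The event $\mathcal G^c$ costs at most $L\,\mathbb P(\mathcal G^c)$ in expectation. So the expected number of plays of arm $i$ in these $n$ rounds is at least

$$n\,\mathbb E[\tilde x_i]-O(\delta^{-(N+1)}). \tag{11}$$

By Lemma 1(c), $\tilde x\ge\mathbf r$, and $\tilde x$ is optimal for the values $w_i\tilde\mu_i$. All points of $P(f)$ lie in $[0,1]^N$, so

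$$\mathbb E\sum_iw_i\mu_i\tilde x_i\ge R^*-\sum_iw_i\,\mathbb E|\tilde\mu_i-\mu_i|\ge R^*-\sum_i\frac{w_i}{2\sqrt{n_i}}=R^*-O(\delta).$$

Together with (11), this shows that any initial segment of epoch $e$ contributes $O(2^{(N+1)e})$ to each arm's expected shortfall and to the cumulative regret. If round $T-1$ lies in epoch $e$, then $T\ge2^{(N+2)(e-1)}$. Summing over epochs $1,\dots,e$ gives $O(T^{(N+1)/(N+2)})$, and dividing by $T$ completes the proof. ∎

### D. Proof of Lemma 1

View each step as raising one cap $c_j$, from $0$ to $r_j\ell$ in the first pass and from $r_j\ell$ to $\infty$ in the second. After each step, $z$ is maximal in $\{x\in P(F):x\le c\}$, because tight constraints of $P(F)$ stay tight. By (2), the step increases $z_j$ by the increase in $\Phi(c)$. Each $z_j$ is therefore a sum of two differences of values of $\Phi$, which proves (b).

For (a), adding $k\notin B_s$ increases $F(S)$ by

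$$\varphi(S)=\mathbf 1\{k\in S,\ |B_s\cap S|<m\}.$$

Every value of $\Phi$ thus increases by an amount in $[0,1]$, so $\Delta z_j\le2$.

Now fix a step of arm $j$, and define

$$G(S)=F(S)+c\big(\mathcal N\setminus(S\cup\{j\})\big),\qquad\alpha=\min_{S\ni j}G(S),\qquad\beta=\min_{S\not\ni j}G(S).$$

Then $\beta\le\alpha<\infty$ and $\Phi(c)=\min\{\alpha,\beta+c_j\}$. The step increases $z_j$ by $\min\{\alpha-\beta,r_j\ell\}$ in the first pass and by $(\alpha-\beta-r_j\ell)^+$ in the second. Both are nondecreasing in $\alpha-\beta$. Use primes for the quantities after adding $k$.

- If $j=k$, then $\alpha'\ge\alpha$ and $\beta'=\beta$. Hence $\Delta z_k\ge0$.
- If $j>k$ and the step is in the first pass, then $c_k=0$. All four minima are attained on sets without $k$, so nothing changes.
- If $j>k$ and the step is in the second pass, then $c_k=\infty$. Only sets containing $k$ matter, and on these $\varphi$ is nonincreasing. Let $S_1$ attain $\alpha$ and let $S_2$ attain $\beta'$. Submodularity gives
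$$\alpha'+\beta\le G'(S_1\cup S_2)+G(S_1\cap S_2)\le G(S_1)+G(S_2)+\varphi(S_2)=\alpha+\beta'.$$

The last two cases give $\Delta z_j\le0$ for $j>k$.

For (c), the first pass ends at $\ell\mathbf r$, so $z(\ell f)\ge\ell\mathbf r$. Let $x\in P(f)$ with $x\ge\mathbf r$. The vector $\ell(x_1,\dots,x_j,r_{j+1},\dots,r_N)$ lies in $P(\ell f)$ and respects the caps after step $j$ of the second pass. By (2), $\sum_{i\le j}z_i\ge\ell\sum_{i\le j}x_i$ for every $j$. Summation by parts finishes the proof. ∎

### E. Proof of Lemma 2

For (a), the claim is clear if $q_i=1$ for all $i\in B\cap S$. Otherwise (3) gives $\nu>\lambda_i-1\ge0$ for some $i\in B\cap S$. Then $q(B)=m$ and $q_j=0$ for all $j\notin S$, so $q(S)=m$.

For (b), adding an arm cannot decrease $\nu$, and $q(\mathcal N)=\min\{m,\sum_{i\in B}\min\{1,\lambda_i\}\}$.

For (c), the projection onto a polytope is continuous. It is affine on the preimage of the relative interior of each face, and these finitely many preimages are convex. On one such piece, let $V$ be the set of coordinates with $0<q_i<1$. The linear part is zero outside $V\times V$. On $V\times V$ it equals $\mathrm{Id}$ if $q(\mathcal N)<m$, and $\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/|V|$ otherwise. Each of these matrices has the stated properties, and so does their average $H$ along the segment from $\lambda$ to $\lambda'$. ∎

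### F. Proof of Lemma 3

Debts stay nonnegative because $q_i\le\lambda_i$ and $\tau_i\ge2$. For the upper bound, let $c_l=2^{N+2-l}$ for $0\le l\le N$, and define

$$W(S)=c_0\sum_{i\in S}\tau_i+\sum_{\substack{1\le l<i\le N\\|\{l,i\}\cap S|=1}}c_l\tau_i .$$

Fix $S$. Set $s_l=-1$ for $l\in S$ and $s_l=1$ otherwise. The marginal $W_i=W(S\cup\{i\})-W(S\setminus\{i\})$ satisfies

$$\frac{W_i}{\tau_i}=b_i+c_i\sum_{j>i}s_j\rho^{\,j-i},\qquad\text{where } b_i=c_0+\sum_{1\le l<i}s_lc_l .$$

Hence $|W_i/\tau_i-b_i|\le2\rho c_1\le1$. Since the $c_l$ halve at each step, $8\le b_i\le\Lambda-8$. If $i\in S$ and $j\notin S$, then

$$b_i-b_j\ge c_{\min(i,j)}-\sum_{\min(i,j)<l<\max(i,j)}c_l=c_{\max(i,j)-1}\ge8. \tag{12}$$

We show by induction that $D(S)\le W(S)$ for all $S$ at the start of every service block. This is true initially. Suppose it is true at the start of a block. Debts do not increase before the block's final update, so throughout the block

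$$\lambda_i(t)\le W(\{i\})/\tau_i\le\Lambda .$$

This is the bound claimed in the lemma. It also shows that each debt falls by at most $(1+\gamma\Lambda)\ell\le2\ell$ during the block.

It remains to restore the inequality for each $S$. The block adds $z(S)\le F(S)\le m\ell$ to $D(S)$, so we may assume that $D(S)>W(S)-m\ell$ at its start. Applying the induction hypothesis to $S\setminus\{i\}$ and $S\cup\{j\}$ then gives

$$D_i\ge W_i-m\ell\quad(i\in S),\qquad D_j\le W_j+m\ell\quad(j\notin S).$$

All time scales are at least $2m\ell$. So throughout the block, $\lambda_i(t)\ge b_i-5/2$ for $i\in S$ and $\lambda_j(t)\le b_j+3/2$ for $j\notin S$. By (12), Lemma 2(a) applies in every round, and the payments $q$ to the arms of $S$ total $F(S)\ge z(S)$ over the block. Thus $D(S)$ does not increase from the start of this block to the start of the next. ∎
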